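# Between the sphere and the axes: extreme eigenvalues of the dual covariance matrix for high-dimension, low-sample-size data with arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yata and Aoshima showed that high-dimension, low-sample-size (HDLSS) data have two geometric representations, one on a sphere and one on the coordinate axes. We ask what lies between them when the sample size grows. We show that one variational formula gives the extreme eigenvalues of the dual covariance matrix throughout this range, with an error of smaller order than the off-diagonal noise. The formula uses only the lengths and the squared inner products of the observations. The variables may be arbitrarily dependent and the lengths need not concentrate. The main assumption is uniform integrability of the fourth power of one inner product, and a bounded fourth moment is not enough. We locate the point at which the first eigenvector starts to condense on the axes and find the condensed mass. The proof rests on a matrix inequality that also gives the Bai–Yin bounds without independence. As an application, we show that the noise-reduction estimator is consistent under ρ-mixing for the same spike sizes as under independence.

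*Key words:* Bai–Yin theorem; Dual covariance matrix; Geometric representation; HDLSS; Localization; Noise reduction; ρ-mixing.

## 1. Introduction

When few observations are taken on very many variables, principal component analysis is governed by the matrix of inner products of the observations. Hall et al. [12], Ahn et al. [1] and Jung and Marron [13] gave conditions under which this matrix approaches a multiple of the identity. Yata and Aoshima [21] found a dichotomy for a fixed sample size. If the lengths of the observations concentrate, the suitably scaled eigenvectors approach a sphere. If they do not, the matrix approaches a random diagonal matrix and its eigenvectors gather on the axes. Their noise-reduction estimator is built on the first representation.

Let $X=[x_1,\dots,x_n]$ be a $d\times n$ matrix with i.i.d. columns and $E\|x_1\|^4<\infty$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=E(x_1x_1^T)$. The dual covariance matrix $S_D=n^{-1}X^TX=(s_{ij})$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and a unit first eigenvector $\hat u_1=(\hat u_{11},\dots,\hat u_{1n})^T$. All limits are taken as $n\to\infty$, and both $d$ and the distribution may depend on $n$.

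As $n$ grows, the off-diagonal entries of $S_D$ accumulate and compete with the variation of its diagonal. Neither representation says which of the two decides $\hat\lambda_1$ and $\hat u_1$. We answer this question without a model for the dependence among the variables.

For i.i.d. variables and $n/d\to0$, Bai and Yin [3] obtained a semicircle law, and Chen and Pan [10] proved convergence of the largest eigenvalue to its edge. For dependent variables and $n\asymp d$, Chafaï and Tikhomirov [9] obtained the exact edges under tail bounds for the lengths of all orthogonal projections. Chen and Lyu [11] obtained Tracy–Widom fluctuations under concentration of quadratic forms. These hypotheses force the lengths to concentrate. Under moment conditions, Tikhomirov [20] bounded sample covariance matrices up to constants, and Kaushik et al. [14] bounded general kernel matrices up to logarithmic factors. Nakayama [17] recently analysed noise reduction for independent sub-Gaussian components, and listed dependence and bounds sharper in $n$ among the open problems.

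In Section 2, we give a formula for the extreme eigenvalues that covers both representations. In Section 3, we describe the passage from the sphere to the axes. In Section 4, we state the matrix inequality behind these results. In Section 5, we apply it to noise reduction. All proofs are in the Appendix.

## 2. A formula for both geometric representations

Let $\tau>0$ be a nonrandom scale and put $\omega=\tau/\sqrt n$. The natural choice is $\tau^2=\mathrm{tr}(\Sigma^2)=E(x_1^Tx_2)^2$. We use the following conditions:

**(A-i)** $n\lambda_1^2/\tau^2\to0$;

**(A-ii)** the variables $(x_1^Tx_2/\tau)^4$ are uniformly integrable;

**(A-iii)** $\max_k x_k^T\Sigma x_k=O_p(\tau^2)$.

With the natural scale and eigenvalues bounded above and below, (A-i) says that $n/d\to0$. In a spiked model the conditions are imposed on the noise part. Given (A-ii), condition (A-iii) is necessary for the off-diagonal part of $S_D$ to have norm $O_p(\omega)$, because by Lemma 2 it controls the lengths of the rows.

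For a symmetric matrix $B=(b_{ij})$, define
$$
L(B)=\inf_{w_1,\dots,w_n>0}\ \max_i\Big\{b_{ii}+\frac1{w_i}+\sum_{j\ne i}b_{ij}^2w_j\Big\}. \tag{1}
$$
This is a convex minimization problem, and $L(aB+cI)=aL(B)+c$ for $a>0$.

**Theorem 1.** *Under (A-i)–(A-iii), we have $\|S_D-\mathrm{diag}(s_{kk})\|=O_p(\omega)$ and*
$$
\hat\lambda_1=L(S_D)+o_p(\omega),\qquad \hat\lambda_n=-L(-S_D)+o_p(\omega). \tag{2}
$$
*The same holds if each $s_{kk}$ is replaced by $f_n(x_k)$, for any nonrandom measurable functions $f_n$.*

Thus the signs of the inner products have no effect on the extreme eigenvalues at the scale $\omega$. Neither side of (2) need converge. The theorem allows mixtures of populations with different covariance matrices, as well as rare observations that produce outlying eigenvalues.

**Remark 1.** Take $\tau^2=\mathrm{tr}(\Sigma^2)$ and $\kappa=\mathrm{tr}(\Sigma)/n$. Since $\tau^2\le\lambda_1\mathrm{tr}(\Sigma)$, (A-i) gives $\omega/\kappa\to0$. Hence $S_D/\kappa$ is asymptotically diagonal in operator norm. For bounded spectra this requires $n/d\to0$, whereas Theorem 2 of [21] requires $n^2/d\to0$.

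Suppose further that $x_k^T\Sigma x_k/\tau^2=1+o_p(1)$ and $s_{kk}=\kappa+o_p(\omega)$ uniformly in $k$. Then $\sum_{j\ne i}s_{ij}^2=\omega^2(1+o_p(1))$ uniformly in $i$. Constant weights bound (1) from above, and the row with the smallest weight bounds it from below. The extreme eigenvalues are therefore $\kappa\pm2\omega+o_p(\omega)$.

**Remark 2.** With variances in place of $b_{ij}^2$, (1) is Lehner's formula [16] for the spectral edge of an operator-valued semicircular element. Bandeira et al. [5] and Brailovskaya and van Handel [8] compared Gaussian matrices, and sums of small independent matrices, with such elements. Here the entries are dependent, and one observation contributes a row whose norm has the order of the whole off-diagonal part.

**Remark 3.** A bounded fourth moment cannot replace (A-ii). Let $x_1$ consist of $n^2$ independent signs, followed by an independent vector $\pm\sqrt3\,n^{3/4}e_I$ with $I$ uniform on $n^2$ further coordinates. With the natural scale, (A-i) and (A-iii) hold and $E(x_1^Tx_2/\tau)^4$ is bounded. With probability tending to $1-e^{-1/2}$, two observations share $I$ and no three do. Their two rows give $L(S_D)\ge\kappa+(6-o_p(1))\omega$. Remark 1 and the triangle inequality give $\hat\lambda_1\le\kappa+(5+o_p(1))\omega$.

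## 3. From the sphere to the axes

We now solve (1) when every row of $S_D$ sees the same distribution of lengths. Let $\mu$ be the law of $x_1$. Take $\tau^2=\mathrm{tr}(\Sigma^2)$ and put
$$
(Tf)(x)=\tau^{-2}\int(x^Ty)^2f(y)\,d\mu(y),\qquad \delta(x)=\frac{\|x\|^2-\mathrm{tr}(\Sigma)}{\tau\sqrt n},\qquad\delta_k=\delta(x_k).
$$

**(B)** We have $\max_k\delta_k\to\beta\in\mathbb R$ in probability and $\delta_1\Rightarrow F$. Moreover, $\max_k|T(\varphi\circ\delta)(x_k)-\int\varphi\,dF|=o_p(1)$ for every bounded continuous $\varphi$.

Let $J(a)=\int(a-y)^{-2}dF(y)$ for $a\ge\beta$. Put $a_*=\beta$ if $J(\beta)\le1$. Otherwise let $a_*>\beta$ solve $J(a_*)=1$.

**Theorem 2.** *Under (A-i), (A-ii) and (B), we have in probability*
$$
\frac{\hat\lambda_1-\kappa}{\omega}\to\ell:=a_*+\int\frac{dF(y)}{a_*-y},
$$
*and, for every bounded Lipschitz function $\varphi$,*
$$
\sum_{k=1}^n\hat u_{1k}^2\,\varphi(\delta_k)\to\int\frac{\varphi(y)\,dF(y)}{(a_*-y)^2}+\{1-J(a_*)\}\varphi(\beta). \tag{3}
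$$

When $J(\beta)<1$, the fraction $1-J(\beta)$ of the squared length of $\hat u_1$ condenses on the axes of the $o(n)$ longest observations. This is a mixed geometric representation. Lee and Schnelli [15] found the corresponding transition for a Wigner matrix plus an independent diagonal matrix.

Yata and Aoshima [21] illustrated the axes with the multivariate $t$-distribution. In that family the transition is explicit.

**Corollary 1.** *Let $x_1$ have the $d$-variate $t$-distribution with mean zero, covariance matrix $I_d$ and $\nu$ degrees of freedom. Suppose that $n/d\to0$ and $4d\log n/(n\nu)\to\beta^2$ with $\beta\in(0,\infty)$. Then, in probability,*
$$
\frac{\hat\lambda_1-d/n}{\sqrt{d/n}}\to\begin{cases}2,&\beta\le1,\\ \beta+\beta^{-1},&\beta>1,\end{cases}
\qquad
\sum_{k:\,\delta_k>b}\hat u_{1k}^2\to(1-\beta^{-2})_+\quad(0<b<\beta).
$$

**Remark 4.** Condensation thus begins at $\nu=4(d/n)\log n$. There $\|x_1\|^2/d\to1$ in mean square, so the criterion of [21] still places the data on the sphere. We do not claim that the condensed mass lies on a single axis. The case of fixed $\nu$ violates (A-iii), whereas Gaussian scale mixtures with a bounded scale are covered by Theorem 1.

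## 4. A matrix inequality

We write $B\preceq C$ when $C-B$ is nonnegative definite. The next theorem needs neither (A-i) nor (A-iii).

**Theorem 3.** *Let $(x_k,h_k)$ be i.i.d., with $1\le h_k\le b$ for a constant $b$. Assume (A-ii), $\lambda_1/\tau\to0$ and*
$$
\tau^{-2}E\{(x_1^Tx_2)^2h_2\mid x_1\}\le h_1+o_p(1). \tag{4}
$$
*Let $\sigma=1$, or let $\sigma=-1$ and $\sqrt n\lambda_1<\tau$. Then*
$$
\sigma X^T\Big(I_d+\frac{\sigma\sqrt n}{\tau}\Sigma\Big)^{-1}X\preceq\sigma\,\mathrm{diag}(\|x_k\|^2)+\{1+o_p(1)\}\tau\sqrt n\,I_n. \tag{5}
$$

**Remark 5.** Let $\Sigma=I_d$, $n/d\to y\in(0,1)$ and $\max_k|\|x_k\|^2/d-1|=o_p(1)$. If $(x_1^Tx_2)^4/d^2$ is uniformly integrable, then (5) with $h_k=1$ gives
$$
(1-\sqrt y)^2-o_p(1)\le n\hat\lambda_n/d\le n\hat\lambda_1/d\le(1+\sqrt y)^2+o_p(1).
$$
These are the bounds of Bai and Yin [4], with no assumption on projections or marginals. For example, they hold for any vector of six-wise independent signs.

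**Remark 6.** The proof adds one observation at a time, as in the barrier method of Batson et al. [6], Srivastava and Vershynin [19] and [9]. We replace the scalar barrier by a matrix-valued martingale and control its kernel in $L^4(\mu\otimes\mu)$. This is why a condition on pairs of observations suffices.

## 5. Application to noise reduction

Consider the model of [21]. The mean is zero, $n\le d$, $\lambda_i=a_id^{\alpha_i}$ for $i\le m$ with positive constants $a_i,\alpha_i$, and the remaining eigenvalues are positive and bounded. The standardized principal components $z_{jk}$ have uniformly bounded fourth moments. The noise-reduction estimator is
$$
\tilde\lambda_j=\hat\lambda_j-\frac1{n-j}\sum_{i>j}\hat\lambda_i .
$$
We call the noise ρ-mixing if the maximal correlation between $(z_{j1})_{m<j\le i}$ and $(z_{j1})_{j\ge i+r}$ is at most $\rho(r)$ for all $i$ and $d$, where $\rho(r)\to0$. No rate is required.

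**Theorem 4.** *If the noise is ρ-mixing and $j\le m$, then $\tilde\lambda_j/\lambda_j=1+o_p(1)$ under either of the conditions:*

**(i)** *$\alpha_j>1/2$ and $n\to\infty$;*

**(ii)** *$n=d^\gamma$ with $\gamma\in(0,1]$, and $\alpha_j>(1-\gamma)/2$.*

**Remark 7.** These are the conditions obtained under independence in Theorem 3 of [21]. Under ρ-mixing, Remark 6 of that paper requires $\alpha_j\ge1-\gamma/2$, so the threshold for the spikes is lowered by a factor of $\sqrt d$. This application uses only the order of the norm in Theorem 1.

## A. Appendix

We rescale the data so that $\tau=1$. Integrals and the norms $\|\cdot\|_p$ refer to $\mu$ or $\mu\otimes\mu$ unless stated otherwise. Let $A=(a_{ij})$ have zero diagonal and $a_{ij}=x_i^Tx_j/\sqrt n$ for $i\ne j$. Put $g(x)=\int(x^Ty)^4d\mu(y)$. By (A-ii), $g(x_1)$ is uniformly integrable, $\max_kg(x_k)=o_p(n)$ and $\max_{i,j}|a_{ij}|=o_p(1)$.

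**Lemma 1.** *Let $a,a',b,b'$ be independent real random vectors with finite fourth moments, where $a'$ and $b'$ are copies of $a$ and $b$. For any complex matrix $G$,*
$$
E|a^TGb|^4\le\|G\|^4\{E(a^Ta')^4\,E(b^Tb')^4\}^{1/2}.
$$

*Proof.* The left side is $(Ea^{\otimes4})^T(G\otimes G\otimes\bar G\otimes\bar G)Eb^{\otimes4}$, and $\|Ea^{\otimes4}\|^2=E(a^Ta')^4$. □

**Lemma 2.** *Assume (A-ii). Let $0\le f_1\le f_2\le\dots\le b$ be nonrandom functions, possibly depending on $n$, with $b$ fixed. Then*
$$
\max_i\sup_k\Big|\sum_ja_{ij}^2f_k(x_j)-Tf_k(x_i)\Big|=o_p(1).
$$

*Proof.* For a function $q$ and $p\ge2$, we have
$$
E\sup_k\Big|\sum_{j=2}^n\Big\{q(x_j)f_k(x_j)-\int qf_k\Big\}\Big|^p\le C_pb^pn^{p/2}\|q\|_p^p. \tag{6}
$$
To see this, attach to $x_j$ a random index $\nu_j\le\infty$ with $P(\nu_j\le k\mid x_j)=f_k(x_j)/b$. Jensen's inequality lets us replace $f_k(x_j)$ by $b1\{\nu_j\le k\}$. After symmetrization, the sums are partial sums of a Rademacher series ordered by the $\nu_j$. The inequalities of Doob and Khintchine then give (6).

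Condition on $x_1$ and split $q(y)=(x_1^Ty)^2$ according to whether $q\le v$. Apply (6) with $p=4$ to the bounded part and with $p=2$ to the rest. The probability that some centred row sum exceeds $\varepsilon$ in absolute value is at most $C_{\varepsilon,b}\{v^4/n+E(q^2;q>v)\}$. Let $n\to\infty$ and then $v\to\infty$. The omitted term $Tf_k(x_i)/n\le b\,g(x_i)^{1/2}/n$ is negligible. □

*Proof of Theorem 3.* Restricting to the range of $\Sigma$, we may assume that it is invertible. In this proof a point $x$ carries its mark $h(x)$. Fix $\theta\in(0,1)$ and $M\ge1$, and put $c=\theta/\sqrt n$.

For a symmetric matrix $R_t$, write $R_t(x,y)=x^TR_ty$ and
$$
s_t(x)=\int R_t(x,y)^2h(y)\,d\mu(y),\qquad g_t(x)=\int R_t(x,y)^4d\mu(y),\qquad \bar g_t=\int g_t .
$$
Let $\chi_t(x)=1\{g_t(x)\le n,\ \bar g_t\le M\}$ and $\Sigma_t=\int\chi_t(x)xx^Td\mu(x)$. Define a martingale by $R_0=\sigma I_d$ and
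$$
R_{t+1}=R_t+cR_t\{\chi_t(x_{t+1})x_{t+1}x_{t+1}^T-\Sigma_t\}R_t. \tag{7}
$$
It stays constant once $\bar g_t>M$. In the one-step estimates we may therefore assume $\bar g_t\le M$, and we often drop the index $t$.

Let $E_t$ denote expectation given $x_1,\dots,x_t$. The increment of the kernel is
$$
\Delta=Z-E_tZ,\qquad Z(x,y)=c\,\chi(x_{t+1})R(x,x_{t+1})R(x_{t+1},y).
$$
Put $Q(x,y)=R(x,y)^2$ and $V(x,y)=\int Q(x,z)Q(z,y)\,d\mu(z)$. With $\epsilon_t=n^{-1}\int\chi_tg_t^2\le\bar g_t$, we have
$$
E_t\Delta(x,y)^2\le\frac{\theta^2}nV(x,y),\qquad V(x,y)^2\le g(x)g(y),\qquad E_t\|\Delta\|_4^4\le\frac{16\epsilon_t}n. \tag{8}
$$
Constants $C$ may depend on $\theta$, $b$ and $M$.

*Step 1: uniform integrability is preserved.* For $a\in(0,1]$, let $\phi(v)=1-(1+v)^{-a}$, $\Phi(v)=v\phi(v)$ and $\Psi(r)=\Phi(r^4)$. The function $\phi$ is increasing and concave, and $\phi(vv')\le\phi(v)+\phi(v')$. The function $\Phi$ is convex, and $0\le\Psi''(r)\le56r^2\phi(r^4)$. Hence, with $C$ free of $a$,
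$$
\Psi(R+\Delta)\le\Psi(R)+\Psi'(R)\Delta+C\{R^2\phi(R^4)\Delta^2+\Psi(\Delta)\}
$$
pointwise. Put $\bar\Psi_t=\iint\Psi(R_t)$. Comparing $V$ with $R^2$ gives $R^2\phi(R^4)V\le\Psi(R)+\Phi(V^2)$. By (8) and Jensen's inequality,
$$
\iint\Phi(V^2)\le2\bar g\int\Phi(g)\le2M\bar\Psi_t .
$$
Convexity gives $E_t\Psi(\Delta)\le E_t\Psi(2Z)\le256E_t\Psi(Z)$. Since $\chi g\le n$, we also have $E_t\iint\Psi(Z)\le2\bar\Psi_t/n$. Therefore $E_t\bar\Psi_{t+1}\le(1+C/n)\bar\Psi_t$, and
$$
E\iint R_t^4\,1\{R_t^4>v\}\le e^C\bar\Psi_0/\phi(v).
$$
By (A-ii), $\sup_n\bar\Psi_0\to0$ as $a\to0$, while $\phi(v)\to1$ as $v\to\infty$ for fixed $a$. Thus $R_t(x,y)^4$ and $g_t(x)$ are uniformly integrable over all $n$ and $t\le n$, where $x,y$ are fresh independent points. In particular,
$$
\max_tE\epsilon_t\to0,\qquad n\max_tP\{g_t(x)>n\}\to0. \tag{9}
$$

*Step 2: most rows stay bounded.* Put
$$
\varsigma_t=(1-\theta^2t/n)^{-1},\qquad e_t=(s_t-\varsigma_th)_+,\qquad B=2b/(1-\theta^2).
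$$
Then $s_t>B$ implies $s_t\le2e_t$. Regard kernels as operators on $L^2(\mu)$, and let $N_t=\{\mathrm{tr}(R_t^4)\}^{1/2}$ in this sense. By (4) and (A-ii), $\|e_0\|_2\to0$. Also, $N_0^2\le\lambda_1^2\,\mathrm{tr}(\Sigma^2)\to0$.

From (8), $E_ts_{t+1}\le s+\theta^2Qs/n$. Since $Qh=s$, we have $Qs\le\varsigma s+Qe\le\varsigma^2h+\varsigma e+Qe$. As $\varsigma_{t+1}-\varsigma_t\ge\theta^2\varsigma_t^2/n$, it follows that
$$
E_ts_{t+1}-\varsigma_{t+1}h\le e+(\varsigma e+Qe)/n,\qquad\|Qe\|_2\le\sqrt M\|e\|_2 .
$$
Let $r_x=R(x,\cdot)$, and let $\Pi(x,z)$ be the inner product of $r_x$ and $r_z$ in $L^2(h\,d\mu)$. Expanding $s_{t+1}$ and using (8), we get
$$
\int\mathrm{Var}_t(s_{t+1})\le\frac8n\iint R(x,z)^2\Pi(x,z)^2+\frac{C\epsilon_t}n\le\frac Cn(\|\Pi\|_4^2+\epsilon_t).
$$
In the fourth tensor power of $L^2(h\,d\mu)$, we have $\|\Pi\|_4^2=\|\int r_x^{\otimes4}d\mu(x)\|$. Splitting this integral at $s(x)=B$ gives
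$$
\|\Pi\|_4^2\le B\|\Pi\|_2+\int_{s>B}s^2\le BbN+4\|e\|_2^2 .
$$
Every square-integrable variable $Y$ satisfies $EY_+^2\le(EY)_+^2+\mathrm{Var}(Y)$. Hence
$$
E_t\|e_{t+1}\|_2^2\le\|e\|_2^2+\frac Cn(\|e\|_2^2+N+\epsilon_t). \tag{10}
$$

To bound $N_{t+1}$, we use operator products. We have
$$
\mathrm{tr}(R+\Delta)^4\le\mathrm{tr}R^4+4\,\mathrm{tr}R^3\Delta+8\,\mathrm{tr}R^2\Delta^2+3\,\mathrm{tr}\Delta^4 .
$$
Here $\mathrm{tr}\Delta^4\le\|\Delta\|_4^4$ and $E_t\Delta^2\preceq n^{-1}\int s(z)\,r_z\otimes r_z\,d\mu(z)$. Splitting again at $s=B$ gives $E_t\mathrm{tr}R^2\Delta^2\le(BN^2+4N\|e\|_2^2)/n$. Thus
$$
E_tN_{t+1}^2\le N^2+\frac Cn(N^2+N\|e\|_2^2+\epsilon_t). \tag{11}
$$
For $\eta\in(0,1)$, put $Y_t=(N_t^2+\eta^2)^{1/2}+\|e_t\|_2^2$. By (10), (11) and concavity of the square root,
$$
E_tY_{t+1}\le(1+C/n)Y_t+C\epsilon_t/(n\eta).
$$
So $\max_tEY_t\le C\eta+o(1)$ by (9). Since $\eta$ is arbitrary,
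$$
\max_tP\{s_t(x)>B\}\to0. \tag{12}
$$

*Step 3: the cut-offs are rarely used.* Apply the Schur test to $Q$ on $\{s\le B\}^2$ and the Hilbert–Schmidt bound to the rest. This gives $\|Q_t\|_{\rm op}\le B+\gamma_t$, where $\gamma_t^2=2\int_{s_t>B}g_t$. By Step 1 and (12), $\max_tE\gamma_t\to0$.

Pointwise, $(R+\Delta)^4\le R^4+4R^3\Delta+8R^2\Delta^2+3\Delta^4$. Also, $\iint QV\le\|Q\|_{\rm op}\,\bar g$. Hence (8) gives
$$
E_t\bar g_{t+1}\le\Big(1+\frac{8B+48}n\Big)\bar g_t+\frac{8M\gamma_t}n .
$$
Therefore $\limsup E\bar g_n\le C_0:=e^{8B+48}\sup_n\bar g_0$, and $C_0$ does not depend on $M$. Together with (9), this shows that the event
$$
\mathcal A=\{\chi_{t-1}(x_t)=1\text{ for all }t\le n\}
$$
has probability at least $1-C_0/M-o(1)$.

*Step 4: the diagonal hardly moves.* For a fresh point $x$,
$$
\frac{R_t(x,x)-R_0(x,x)}{\sqrt n}=\frac\theta n\sum_{k<t}(\zeta_k-E_k\zeta_k),\qquad\zeta_k=\chi_k(x_{k+1})R_k(x,x_{k+1})^2,
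$$
where $x$ is held fixed in $E_k$. The $\zeta_k^2$ are uniformly integrable. Split $\zeta_k$ at a level $v$, and use Azuma's inequality for the bounded part and Chebyshev's inequality for the rest. The displayed quantity exceeds $\varepsilon$ in absolute value with probability at most
$$
2e^{-\varepsilon^2n/(8v^2)}+\frac4{n\varepsilon^2}\max_kE(\zeta_k^2;\zeta_k>v).
$$
Since $v$ is arbitrary, this probability is $o(1/n)$ uniformly in $t$. As $x_t$ is independent of $R_{t-1}$, we obtain
$$
\max_t\big|R_{t-1}(x_t,x_t)-\sigma\|x_t\|^2\big|=o_p(\sqrt n). \tag{13}
$$

*Step 5: a backward recursion.* Work on $\mathcal A$, now with matrix products, and fix any $v\in\mathbb R^n$. Define $\xi_n=0$ and
$$
\eta_t=c\,\Sigma_{t-1}R_{t-1}\xi_t,\qquad\xi_{t-1}=\xi_t+v_tx_t-\eta_t .
$$
Write $R=R_{t-1}$, $q=x_t^TR\xi_t$ and $|\eta|_*^2=\eta^T\Sigma^{-1}\eta$. By (7),
$$
\xi_{t-1}^TR\xi_{t-1}-\xi_t^TR_t\xi_t=(2v_tq-cq^2)+v_t^2R(x_t,x_t)-\eta_t^TR\xi_t+\eta_t^TR\eta_t-2v_tx_t^TR\eta_t .
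$$
The first bracket is at most $v_t^2/c$. The bounds $\Sigma_{t-1}\preceq\Sigma$, $\bar g_{t-1}\le M$ and $g_{t-1}(x_t)\le n$ give, respectively,
$$
\eta_t^TR\xi_t\ge|\eta_t|_*^2/c,\qquad|\eta_t^TR\eta_t|\le M^{1/4}|\eta_t|_*^2,\qquad|x_t^TR\eta_t|\le n^{1/4}|\eta_t|_* .
$$
For large $n$ we have $1/c-M^{1/4}-n^{1/4}\ge\sqrt n$. Sum over $t$, put $\eta=\sum_t\eta_t$, and use $\sum_t|\eta_t|_*^2\ge|\eta|_*^2/n$. Since $\xi_0=Xv-\eta$, we get
$$
\sigma\|Xv-\eta\|^2+\frac{|\eta|_*^2}{\sqrt n}\le\sum_tv_t^2\Big\{R_{t-1}(x_t,x_t)+\frac{\sqrt n}\theta+n^{1/4}\Big\}.
$$
The minimum of the left side over $\eta$ is $\sigma v^TX^T(I_d+\sigma\sqrt n\Sigma)^{-1}Xv$. Use (13), let $M\to\infty$, and then let $\theta\to1$. This proves (5). □

**Lemma 3.** *Assume (A-i)–(A-iii). Let $w,h$ be nonrandom functions with values in a fixed interval $[1/b,b]$, such that $w(x_1)^2Th(x_1)\le h(x_1)+o_p(1)$. Then*
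$$
\pm A\preceq\mathrm{diag}\{1/w(x_k)+Tw(x_k)\}+o_p(1)I_n .
$$

*Proof.* Apply Theorem 3 to the vectors $w(x_k)^{1/2}x_k$ with marks $b^2h(x_k)/w(x_k)$. Their second moment matrix $\Sigma_w$ satisfies $\sqrt n\|\Sigma_w\|\to0$. Hence $\sigma(I_d+\sigma\sqrt n\Sigma_w)^{-1}\succeq\sigma I_d-(1+o(1))\sqrt n\Sigma_w$, and
$$
\sigma A\preceq\mathrm{diag}\{1/w(x_k)\}+(1+o(1))X^T\Sigma_wX+o_p(1)I_n .
$$
Next fix $\varepsilon>0$ and put $y_k=\varepsilon^{-1/2}n^{1/4}\Sigma_w^{1/2}x_k$. By Lemma 1 and (A-i), $E(y_1^Ty_2)^4\to0$ and $\sqrt n\|Ey_1y_1^T\|\to0$. Theorem 3 with unit marks gives
$$
X^T\Sigma_wX\preceq(1+o_p(1))\,\mathrm{diag}(x_k^T\Sigma_wx_k+\varepsilon).
$$
Finally, $x_k^T\Sigma_wx_k=Tw(x_k)$, and the maximum of these is $O_p(1)$. Let $\varepsilon\to0$. □

In the next two lemmas we assume (A-i), (A-ii) and, for a constant $\Gamma\ge1$,
$$
T1\le\Gamma,\qquad g\le n\qquad\mu\text{-almost everywhere}. \tag{14}
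$$
Let $\delta$ be an arbitrary nonrandom real function, let $\sigma=\pm1$, and put $H=\mathrm{diag}\{\delta(x_k)\}+\sigma A$.

**Lemma 4.** *For all constants $\zeta_n$ and $\varepsilon>0$, we have $P\{L(H)<\zeta_n,\ \lambda_{\max}(H)>\zeta_n+5\varepsilon\}\to0$.*

*Proof.* Shift $\delta$ so that $\zeta_n=0$. Passing to a subsequence, we may assume that $P\{L(H)<0\}$ is bounded away from zero. For $a\in\{2\varepsilon,3\varepsilon\}$, define
$$
w_a^{(0)}=0,\qquad w_a^{(k+1)}=1/\max\{\varepsilon,\ a-\delta-Tw_a^{(k)}\}.
$$
These functions increase to limits satisfying $w_{3\varepsilon}\le w_{2\varepsilon}\le1/\varepsilon$.

Suppose that $L(H)<0$, and let $w_i^*$ be weights for which the maximum in (1) is negative. Suppose also that the error in Lemma 2 for the sequence $w_{2\varepsilon}^{(k)}$ is at most $\varepsilon$. If $w_{2\varepsilon}^{(k)}(x_i)\le w_i^*$ for all $i$, then
$$
2\varepsilon-\delta(x_i)-Tw_{2\varepsilon}^{(k)}(x_i)\ge\varepsilon+1/w_i^* ,
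$$
so $w_{2\varepsilon}^{(k+1)}(x_i)\le w_i^*$. By induction, all observations lie in the nonrandom set $\mathcal G=\{2\varepsilon-\delta-Tw_{2\varepsilon}\ge\varepsilon\}$. In particular, $\mu(\mathcal G)\to1$.

On $\mathcal G$ we have $1/w_a=a-\delta-Tw_a$ for both values of $a$. So $h_0=w_{2\varepsilon}-w_{3\varepsilon}$ satisfies
$$
h_0=w_{2\varepsilon}w_{3\varepsilon}(\varepsilon+Th_0)\ge w_{3\varepsilon}^2(\varepsilon+Th_0)\quad\text{on }\mathcal G.
$$
Put $h=h_0+\varepsilon/\Gamma$ and $w=\max(w_{3\varepsilon},\eta)$, where the constant $\eta>0$ is so small that $\eta^2Th\le\varepsilon/\Gamma$ and $\eta\Gamma\le\varepsilon$. On $\mathcal G$ we then have $w^2Th\le h$ and $\delta+1/w+Tw\le4\varepsilon$. Lemma 3 completes the proof. □

**Lemma 5.** *For all constants $\zeta_n$ and $\varepsilon>0$, we have $P\{\lambda_{\max}(H)\le\zeta_n-\varepsilon,\ L(H)>\zeta_n+3\varepsilon\}\to0$.*

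*Proof.* Again let $\zeta_n=0$. We derive a quadratic vector equation of the kind used for independent entries in [2], and take the weights from its solution.

Fix $\eta>0$ with $\eta\{1+(\Gamma+1)/\varepsilon^2\}\le\varepsilon/2$, and put $K(x,y)=\sigma x^Ty$. For an index set $I$, let $H_I$ be the principal submatrix and define
$$
G_I=(\mathrm i\eta-H_I)^{-1},\qquad a_I(x)=n^{-1/2}(K(x,x_l))_{l\in I},
$$
$$
R_I(x,y)=K(x,y)+\sqrt n\,a_I(x)^TG_Ia_I(y),\qquad p_I(x)=\mathrm i\eta-\delta(x)-a_I(x)^TG_Ia_I(x).
$$
Then $\|G_I\|\le1/\eta$ and $\mathrm{Im}\,p_I\ge\eta$. For $I'=I\cup\{j\}$ with $j\notin I$, block inversion gives
$$
p_I(x)-p_{I'}(x)=\frac{R_I(x,x_j)^2}{n\,p_I(x_j)},\qquad\{G_{I'}a_{I'}(x)\}_j=\frac{R_I(x,x_j)}{\sqrt n\,p_I(x_j)}. \tag{15}
$$
From now on let $I=\{3,\dots,n\}$, $I'=\{2,\dots,n\}$ and $r(x)=E|R_I(x,x_2)|^4$.

For a set $\mathcal B$, put $\Theta(\mathcal B)=\iint_{\mathcal B\times\mathcal B}E\{\sqrt n\,a_I(x)^Ta_I(y)\}^4$. The expression in braces is $n^{-1/2}$ times a sum of i.i.d. variables with mean $x^T\Sigma y$. Expanding its fourth moment and using Lemma 1 and $g\le n$, we get
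$$
\Theta(\mathcal B)\le C\Big\{n^2\lambda_1^4+\Big(\int_{\mathcal B}g\Big)^2+\int_{\mathcal B}g\Big\}.
$$
Lemma 1, applied conditionally on $(x_l)_{l\in I}$, also gives
$$
\int_{\mathcal B}r\le8\int_{\mathcal B}g+8\eta^{-4}\{\Theta(\mathcal B)\Theta(\mathbb R^d)\}^{1/2}.
$$
So $\int r=O(1)$, and $\int_{\mathcal B_n}r\to0$ whenever $\mu(\mathcal B_n)\to0$. Hence there are $\varepsilon_n\to0$ such that $\mathcal G=\{g+r\le\varepsilon_nn\}$ satisfies $n\mu(\mathcal G^c)\to0$.

Put $p(x)=Ep_{I'}(x)$ and $f=1/p$, so that $|f|\le1/\eta$. By (15) and the Efron–Stein inequality,
$$
E|p_{I'}(x)-p(x)|^2\le Cr(x)/n,\qquad E|1/p_I(x_2)-f(x_2)|^2\le C/n. \tag{16}
$$
The second identity in (15) and exchangeability give
$$
\mathrm i\eta-\delta(x)-p(x)=\frac{n-1}n\,E\,\frac{K(x,x_2)R_I(x,x_2)}{p_I(x_2)} .
$$
By Hölder's inequality and (16), replacing $1/p_I(x_2)$ by $f(x_2)$ changes the right side by at most $C\{g(x)r(x)/n^2\}^{1/4}$. The expectation then equals
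$$
Tf(x)+\sqrt n\,E\{a_I(x)^TG_Iq\},\qquad q=\int K(x,y)f(y)a_I(y)\,d\mu(y).
$$
The integral operator with kernel $K$ has norm $\lambda_1$, so $E\|q\|^2\le\lambda_1^2\Gamma/\eta^2$. Also, $E\|a_I(x)\|^2\le\Gamma$. By (A-i),
$$
\sup_{\mathcal G}|\mathrm i\eta-\delta-p-Tf|\to0. \tag{17}
$$

Let $\mathcal E=\{\lambda_{\max}(H)\le-\varepsilon\}$ and $G=(\mathrm i\eta-H)^{-1}$. We have $p_{I'}(x_1)=1/G_{11}$, and on $\mathcal E$ we have $\mathrm{Re}\,G_{11}\ge\varepsilon|G_{11}|^2$. Thus, on $\mathcal E$,
$$
\mathrm{Re}\,p_{I'}(x_1)\ge\varepsilon,\qquad\mathrm{Im}\,p_{I'}(x_1)\le\eta\{1+\|a_{I'}(x_1)\|^2/\varepsilon^2\}.
$$
Let $\mathcal B$ be the set of $x\in\mathcal G$ with $\mathrm{Re}\,p(x)<\varepsilon/2$ or $\mathrm{Im}\,p(x)>\varepsilon$. If $x_1=x\in\mathcal B$, then $\mathcal E$ forces $|p_{I'}(x)-p(x)|>\varepsilon/2$ or $\|a_{I'}(x)\|^2>\Gamma+1$. By Chebyshev's inequality, $P(\mathcal E\mid x_1=x)\le C\varepsilon_n$.

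The number $N$ of observations in $\mathcal B$ therefore satisfies $E(N1_{\mathcal E})\le C\varepsilon_nEN$. If $EN\le\varepsilon_n^{-1/2}$, this gives $P(\mathcal E,N\ge1)\le C\varepsilon_n^{1/2}$. Otherwise, since $N$ is binomial,
$$
P(\mathcal E)\le2C\varepsilon_n+P(N<EN/2)\le2C\varepsilon_n+4\varepsilon_n^{1/2}.
$$
So, outside an event of probability $o(1)$, $\mathcal E$ implies that all observations lie in $\mathcal G\setminus\mathcal B$. In that case $w_i=\mathrm{Re}\,f(x_i)$ is positive, and
$$
\frac1{w_i}=\mathrm{Re}\,p(x_i)+\frac{\{\mathrm{Im}\,p(x_i)\}^2}{\mathrm{Re}\,p(x_i)}\le\mathrm{Re}\,p(x_i)+2\varepsilon .
$$
Use (17), and apply Lemma 2 to the positive and negative parts of $\mathrm{Re}\,f$. These weights give $L(H)\le2\varepsilon+o_p(1)$. □

*Proof of Theorem 1.* Replace $x_k$ by zero when $T1(x_k)>\Gamma$ or $g(x_k)>n$. This preserves (A-i) and (A-ii) and ensures (14). By (A-iii), the limiting probability that the sample changes is arbitrarily small for large $\Gamma$. So we may assume (14).

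Lemma 3 with $w=\Gamma^{-1/2}$ and $h=1$ gives $\|A\|\le2\sqrt\Gamma+o_p(1)$, which is the first assertion. By scaling, it remains to show that $\lambda_{\max}(H)-L(H)=o_p(1)$.

Put $\delta_*=\max_k\delta(x_k)$. With probability tending to one, both quantities lie in $[\delta_*,\delta_*+C]$. Fix large constants $k_0$ and $b$, and choose $\zeta_n$ with
$$
\mu(\delta>\zeta_n)\le k_0/n\le\mu(\delta\ge\zeta_n).
$$
Then $P(\delta_*<\zeta_n)\le e^{-k_0}$. On the event $\zeta_n\le\delta_*\le\zeta_n+b$, Lemmas 4 and 5, applied on a finite grid, show that the difference is $o_p(1)$.

On the event $\delta_*>\zeta_n+b$, let $I=\{i:\delta(x_i)>\zeta_n\}$. We have $|I|=O_p(1)$ and $\max|a_{ij}|=o_p(1)$, so $\|A_I\|=o_p(1)$. Taking a Schur complement gives $\lambda_{\max}(H)\le\delta_*+C/b+o_p(1)$. The weights $w_i=b$ on $I$ and $w_i=2/b$ off $I$ give the same bound for $L(H)$. Let $b,k_0\to\infty$. □

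*Proof of Theorem 2.* Condition (B) with $\varphi=1$ implies (A-iii). Let $H=(S_D-\kappa I_n)/\omega$ and $\psi(a)=\int(a-y)^{-1}dF(y)$. By convexity, $\ell=\inf_{a>\beta}\{a+\psi(a)\}$. By Lemma 2 and (B),
$$
\max_i\Big|\sum_j\frac{a_{ij}^2}{a-\delta_j}-\psi(a)\Big|=o_p(1)
$$
for each $a>\beta$. By monotonicity, this holds uniformly in $a\ge\beta+\varepsilon$. The weights $w_j=1/(a-\delta_j)$ give $L(H)\le\ell+o_p(1)$.

Conversely, take any weights, and let $\zeta$ be the maximum in (1). Put $c=\min_i\sum_ja_{ij}^2w_j$ and $a=\zeta-c+2\varepsilon$. Since $0<1/w_j\le\zeta-c-\delta_j$, we have $w_j\ge1/(a-\delta_j)$, and $a\ge\beta+\varepsilon$ with probability tending to one. So $c\ge\psi(a)-o_p(1)$ and $\zeta\ge\ell-2\varepsilon-o_p(1)$, uniformly over the weights. Theorem 1 gives the first assertion.

Let $\pi(\varphi)$ denote the right side of (3). For small $|t|$, apply Theorem 1 to $H_t=H+t\,\mathrm{diag}\{\varphi(\delta_k)\}$ with the weights $1/[a-\delta_k+t\{\varphi(\beta)-\varphi(\delta_k)\}]$, and let $a\downarrow a_*$. This gives
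$$
\lambda_{\max}(H_t)\le a_*+t\varphi(\beta)+\int\frac{dF(y)}{a_*-y+t\{\varphi(\beta)-\varphi(y)\}}+o_p(1).
$$
Since $|\varphi(\beta)-\varphi(y)|\le C(a_*-y)$ for $y\le\beta$, the right side is $\ell+t\pi(\varphi)+O(t^2)+o_p(1)$. On the other hand,
$$
\lambda_{\max}(H_t)\ge\lambda_{\max}(H)+t\sum_k\hat u_{1k}^2\varphi(\delta_k).
$$
Letting $t\to0$ from both sides proves (3). □

*Proof of Corollary 1.* Write the unscaled data as $x_k=D_k^{1/2}y_k$, with $y_k\sim N_d(0,I_d)$ and an independent $D_k\sim(\nu-2)/\chi^2_\nu$. Condition (A-i) is $n/d\to0$, and (A-ii) follows from a bounded sixth moment.

Since $\log n/\nu\to0$, moderate deviations for the $\chi^2$ distribution give $\max_k|D_k-1|=o_p(1)$ and $\max_k(D_k-1)=(2+o_p(1))(\log n/\nu)^{1/2}$. Also, $\max_k|\|y_k\|^2-d|=o_p(\sqrt{nd})$. Hence $\max_k\delta_k\to\beta$ and $\delta_1\to0$ in probability.

Moreover, $\max_k|T1(x_k)-1|=o_p(1)$ and $\max_kg(x_k)=O_p(1)$. The Cauchy–Schwarz inequality then gives (B), with $F$ the point mass at zero. So $a_*=\max(1,\beta)$, and Theorem 2 applies. □

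*Proof of Theorem 4.* We use the standard doubling argument for ρ-mixing sums; see Shao [18]. Let $Y_j$ be centred, ρ-mixing and bounded in $L^q$, with $q=2$ or $4$. Let $M_q(N)$ be the largest $L^q$ norm of a sum of at most $N$ consecutive terms.

Split a sum of at most $2N$ terms into two blocks $U,V$ of at most $N$ terms, after removing $r$ terms at the junction. Then
$$
M_2(2N)\le\{2+2\rho(r)\}^{1/2}M_2(N)+Cr .
$$
For $q=4$, use $(U+V)^4\le\frac32(U^4+V^4)+22U^2V^2$ and $EU^2V^2\le M_2(N)^4+\rho(r)M_4(N)^4$. When $22\rho(r)\le1$, these give
$$
M_4(2N)\le\sqrt2M_4(N)+3M_2(N)+Cr .
$$
Since $r$ is arbitrary, $M_q(N)=O(N^{1/2+\varepsilon})$ for every $\varepsilon>0$.

By the Csáki–Fischer theorem [7, Section 5], the pair formed by two independent sequences has ρ-mixing coefficients at most the larger of their coefficients. So the bound with $q=4$ applies to $\lambda_jz_{j1}z_{j2}$, $j>m$. The bound with $q=2$ applies to $\lambda_j(z_{j1}^2-1)$ and $\lambda_j^2(z_{j1}^2-1)$. It follows that the noise part satisfies (A-i)–(A-iii) with $\tau=d^{1/2+\varepsilon}$, for any $\varepsilon>0$, and that
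$$
\max_k\Big|\sum_{j>m}\lambda_j(z_{jk}^2-1)\Big|=O_p(\tau\sqrt n).
$$
Put $z_j=(z_{j1},\dots,z_{jn})^T$, $U_1=n^{-1}\sum_{j\le m}\lambda_jz_jz_j^T$ and $\kappa_0=n^{-1}\sum_{j>m}\lambda_j$. By Theorem 1,
$$
\|S_D-U_1-\kappa_0I_n\|=O_p(d^{1/2+\varepsilon}n^{-1/2}).
$$
Under (i) or (ii), this is $o_p(\lambda_j)$ for small $\varepsilon$. Since $(z_i^Tz_{i'}/n)_{i,i'\le m}\to I_m$ in probability, the nonzero eigenvalues of $U_1$ are $\lambda_i(1+o_p(1))$, $i\le m$. By Weyl's inequality, $\kappa_0$ cancels in $\tilde\lambda_j$, and $\tilde\lambda_j=\lambda_j(1+o_p(1))$. □

## References

[1] J. Ahn, J. S. Marron, K. M. Muller, Y.-Y. Chi, The high-dimension, low-sample-size geometric representation holds under mild conditions, Biometrika 94 (2007) 760–766.

[2] O. Ajanki, L. Erdős, T. Krüger, Universality for general Wigner-type matrices, Probab. Theory Related Fields 169 (2017) 667–727.

[3] Z. D. Bai, Y. Q. Yin, Convergence to the semicircle law, Ann. Probab. 16 (1988) 863–875.

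[4] Z. D. Bai, Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993) 1275–1294.

[5] A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023) 419–487.

[6] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[7] R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[8] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024) 1734–1838.

[9] D. Chafaï, K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, Probab. Theory Related Fields 170 (2018) 847–889.

[10] B. B. Chen, G. M. Pan, Convergence of the largest eigenvalue of normalized sample covariance matrices when p and n both tend to infinity with their ratio converging to zero, Bernoulli 18 (2012) 1405–1420.

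[11] G. Chen, X. Lyu, Tracy–Widom law for sample covariance matrices under quadratic form concentration, arXiv:2610.41416 (2026).

[12] P. Hall, J. S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Statist. Soc. B 67 (2005) 427–444.

[13] S. Jung, J. S. Marron, PCA consistency in high dimension, low sample size context, Ann. Statist. 37 (2009) 4104–4130.

[14] C. Kaushik, J. Romberg, V. Muthukumar, A general technique for approximating high-dimensional empirical kernel matrices, arXiv:2511.03892 (2025).

[15] J. O. Lee, K. Schnelli, Extremal eigenvalues and eigenvectors of deformed Wigner matrices, Probab. Theory Related Fields 164 (2016) 165–241.

[16] F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999) 453–486.

[17] Y. Nakayama, Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction, arXiv:2611.29058 (2026).

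[18] Q.-M. Shao, Maximal inequalities for partial sums of ρ-mixing sequences, Ann. Probab. 23 (1995) 948–965.

[19] N. Srivastava, R. Vershynin, Covariance estimation for distributions with 2+ε moments, Ann. Probab. 41 (2013) 3081–3111.

[20] K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, Int. Math. Res. Not. 2018 (2018) 6254–6289.

[21] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations, J. Mult. Anal. 105 (2012) 193–215.
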